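# Detecting Prescribed Symmetry Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetry handling methods for integer programs are often designed for particular groups, which first have to be found among the symmetries of the formulation. For every fixed finite group $H$, we classify the problem of deciding whether these symmetries contain a subgroup isomorphic to $H$. If $H$ is abelian and contains $\mathbb Z_{p^2}\times\mathbb Z_{p^2}$ for no prime $p$, it is solvable in polynomial time from generators of the symmetry group. For every other $H$ it is $\mathcal{NP}$-complete, even if generators are given. The same dichotomy holds for graphs and for arbitrary permutation groups.

&nbsp;

An integer programming solver obtains the symmetries of a model as a list of generators from a graph automorphism code. Many symmetry handling methods need more than this list, because they apply to one particular kind of group. For instance, Kaibel and Pfetsch [11] describe packing and partitioning orbitopes for cyclic and for full symmetric groups.

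Berthold and Pfetsch [5] asked how hard it is to detect such a structure. They show that detecting a symmetric group which permutes blocks of variables is graph isomorphism hard, and they give a fast algorithm that uses known assignment constraints. Anders et al. [2] find such blocks from generators, provided that the whole symmetry group acts on the variables concerned only by permuting the blocks. The tool satsuma [1] searches heuristically for several further actions, among them the Johnson action on pairs.

Prescribing an action can make detection hard: Lubiw [15] proved that it is $\mathcal{NP}$-complete to decide whether a graph has an automorphism of order two without fixed points. Dutta and Kurur [7] prescribe only an abstract group $H$ and ask whether it acts non-trivially on a given graph. They reduce this question to graph isomorphism for solvable $H$ and leave the non-solvable case unclassified.

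These results lead to a basic question. For which groups is detection no harder than computing the symmetries?

In this paper, we answer the question for every finite group $H$ that is prescribed up to isomorphism. If $H$ is abelian and has no subgroup $\mathbb Z_{p^2}\times\mathbb Z_{p^2}$, then a copy of $H$ in a permutation group can be found, or excluded, in deterministic polynomial time. For all other $H$ the problem is $\mathcal{NP}$-complete, even for stable set programs whose symmetry group is given and has orbits of bounded size (Theorem 4.3). Thus cyclic groups are easy, while symmetric groups of degree at least three and $\mathbb Z_4\times\mathbb Z_4$ are hard. We deduce a classification of the problem of Dutta and Kurur for every fixed group. We also show that interchangeable indices are hard to detect once variables may carry two indices.

The algorithm rests on a connectivity theorem for nilpotent subgroups (Theorem 2.3). It uses published results that depend on the classification of finite simple groups. The degree of its running time grows very quickly with $H$, so we make no claim of practical efficiency. The hardness proofs are elementary.

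## 1 Symmetry Groups of Binary Programs

We first state the detection problem and then show how to build programs with a desired symmetry group.

We write $[k]=\{1,\dots,k\}$, $\mathfrak S(k)$ for the symmetric group on $[k]$, and $\mathbb Z_k$ for the cyclic group of order $k$. All groups are finite. A nilpotent group $U$ is the direct product of its Sylow subgroups $U_p$. For a set $\tau$ of primes, we put $U_\tau=\prod_{p\in\tau}U_p$.

Consider a binary program (BP) with rational data,

$$\min\{c^Tx \;:\; Ax\le b,\ x\in\{0,1\}^n\}. \tag{1}$$

As in [5], a *symmetry* of (1) is a permutation of the variables that preserves $c$ and, together with a suitable permutation of the rows, preserves $A$ and $b$. The symmetries form a subgroup of $\mathfrak S(n)$. Generators for it can be computed in polynomial time with a graph isomorphism oracle [5, 16].

The *stable set program* of a graph $\Gamma$ has one variable per vertex, the objective $-\sum_v x_v$, and a row $x_u+x_v\le1$ for each edge. Its symmetry group is $\operatorname{Aut}(\Gamma)$.

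**Definition 1.1.** *Let $H$ be a fixed group.* Detecting $H$ *in a permutation group $G$, given by generators, is the problem of deciding whether $G$ has a subgroup isomorphic to $H$. Detecting $H$ in a BP or in a graph is the same question for its group of symmetries or automorphisms.*

It is not enough to inspect the action on a few variables. For example, the group generated by $(1\,2\,3)$ and $(1\,2)(4\,5\,6\,7)$ induces $\mathfrak S(3)$ on the first three points. It has only one element of order two, so it contains no copy of $\mathfrak S(3)$. We will see that this difficulty can be overcome for the following groups.

**Definition 1.2.** *A group is* slim *if it is abelian and has no subgroup $\mathbb Z_{p^2}\times\mathbb Z_{p^2}$ for any prime $p$. Equivalently, it is abelian and each non-trivial Sylow subgroup has the form $\mathbb Z_{p^a}\times\mathbb Z_p^{\,b}$ with $a\ge1$, $b\ge0$.*

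We use the standard polynomial time algorithms for permutation groups [18]. They compute orders, pointwise stabilizers, kernels of homomorphisms, and centralizers of normal subgroups. They also test membership and extend a partial map to a group element whenever this is possible. By results of Kantor [12, 13], Sylow subgroups and their normalizers can be computed in polynomial time as well.

The following construction is a variant of that of Frucht [8].

**Proposition 1.3.** *Let non-trivial groups $D_1,\dots,D_k$ be given by multiplication tables, together with homomorphisms $\varphi_{ij}\colon D_i\to D_j$ for some pairs $i\ne j$ that form a connected graph on $[k]$. Let*

$$G=\{(g_1,\dots,g_k)\in D_1\times\dots\times D_k \;:\; \varphi_{ij}(g_i)=g_j\text{ for all given }\varphi_{ij}\}.$$

*One can construct in polynomial time a connected graph $\Gamma$ with $\operatorname{Aut}(\Gamma)\cong G$. Its vertex set contains each $D_i$, on which $G$ acts by left multiplication with $g_i$. All orbits have size at most $\max_i|D_i|$.*

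*Proof.* Take the disjoint union of the $D_i$, with color $i$ on $D_i$. For $d,h\in D_i$ with $h\neq1$, add an arc $d\to dh$ whose color records $i$ and $h$. For each $\varphi_{ij}$, add the arcs $d\to\varphi_{ij}(d)$ in a new color. A permutation of $D_i$ preserves the arcs of the first kind if and only if it is the left multiplication by some $g_i$. The arcs of the second kind are then preserved if and only if $\varphi_{ij}(g_i)=g_j$.

Subdivide each arc twice, and let the colors of the two new vertices record its color and direction. This gives a vertex-colored simple graph of minimum degree at least two. Number the colors, attach to each vertex a path whose length is the number of its color, and forget the colors. Repeated deletion of leaves recovers the previous graph, and the paths recover its colors. Hence the automorphism group is still $G$. The bound on the orbits holds because an arc is determined by its color and its tail. □

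## 2 Nilpotent Supplements

Throughout this section, $K$ is a normal subgroup of a group $X$ such that $X/K$ is nilpotent. In the application, $X/K$ will be a group induced on a small set of variables.

**Definition 2.1.** *A* supplement *is a subgroup $Y\le X$ with $YK=X$. Two nilpotent supplements are* linked *if they are joined by a sequence of nilpotent supplements in which any two consecutive members are conjugate in $X$ or comparable by inclusion.*

**Lemma 2.2.** *Every supplement contains a nilpotent supplement. For permutation groups, one can be found in polynomial time.*

*Proof.* A supplement $Y$ that is not nilpotent has a Sylow subgroup $P$ that is not normal. Since $Y/(Y\cap K)$ is nilpotent, $P(Y\cap K)$ is normal in $Y$. The Frattini argument gives $Y=N_Y(P)(Y\cap K)$. So $N_Y(P)$ is a supplement of order at most $|Y|/2$, and we repeat the step. □

If $X$ is solvable, its self-normalizing nilpotent subgroups form a distinguished conjugacy class of supplements, by the theorem of Carter [6]. Vdovin [19] proved their conjugacy in all groups, but they need not exist. The next theorem serves as a substitute. We need two known results.

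**(F1)** (Belyaev and Hartley [4].) If a nilpotent group of automorphisms of a group $M$ fixes no element other than the identity, then $M$ is solvable.

**(F2)** (Kazarin, Martínez-Pastor, and Pérez-Ramos [14].) Let $T$ be a non-abelian simple group. Join two prime divisors $r,s$ of $|T|$ by an undirected edge if $s$ divides $|N_T(R):R\,C_T(R)|$ for a Sylow $r$-subgroup $R$. The resulting graph is connected.

**Theorem 2.3.** *If $X/K$ is nilpotent, then any two nilpotent supplements are linked.*

*Proof.* We use induction on $|X|$. If $X$ is nilpotent, every supplement is linked to $X$. So assume that it is not. Then $K\ne1$, and every nilpotent supplement is a proper subgroup.

Let $Y\neq X$ be a supplement. By Lemma 2.2 and induction, applied to $Y$ and $Y\cap K$, nilpotent supplements inside $Y$ exist and are all linked. Denote their equivalence class by $[Y]$. If two proper supplements are conjugate or comparable, they have the same class. We must show that $[U]$ is the same for all nilpotent supplements $U$. Let $M\le K$ be a minimal normal subgroup of $X$.

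Suppose first that $X/M$ is not nilpotent. The images of two nilpotent supplements $U,U'$ are linked in $X/M$, by induction. The members of a linking sequence have proper supplements as preimages in $X$. Hence $[U]=[UM]=[U'M]=[U']$.

Now let $X/M$ be nilpotent. By Lemma 2.2, there is a nilpotent $W$ with $WM=X$. Let $U$ be a nilpotent supplement with $UM\ne X$. Since $(W\cap UM)M=UM$, the group $W\cap UM$ is a supplement, and

$$[U]=[UM]=[W\cap UM]=[W].$$

It remains to link the nilpotent groups $U$ with $UM=X$. We may therefore assume that $K=M$.

*Case 1: $M$ is an abelian $r$-group.* Then $X$ has a normal Sylow $r$-subgroup $P$. Write a nilpotent supplement as $U=U_r\times Q$. The group $Q$ is a complement of $P$ in $X$, and $U$ lies in the nilpotent supplement $C_P(Q)\times Q$. All complements of $P$ are conjugate by the Schur–Zassenhaus theorem. Hence so are the groups $C_P(Q)\times Q$.

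*Case 2: $M\cong T^k$ for a non-abelian simple group $T$.* For each prime $r$ dividing $|T|$, let $Y_r$ be the normalizer in $X$ of a Sylow $r$-subgroup of $M$. It is a supplement by the Frattini argument. It is proper because $M$ has no non-trivial normal $r$-subgroup. We claim:

$$[Y]=[Y_r]\quad\text{for every proper supplement $Y$ such that $r$ divides } |Y\cap M|. \tag{2}$$

Let $R$ be a Sylow $r$-subgroup of $Y\cap M$. Then $N_Y(R)$ is a supplement, again by the Frattini argument. It lies in both $Y$ and $Y'=N_X(R)\ne X$, so $[Y]=[Y']$. If $R$ is a Sylow subgroup of $M$, then $Y'$ is conjugate to $Y_r$. Otherwise, the Sylow $r$-subgroups of $Y'\cap M=N_M(R)$ are larger than $R$, and we repeat the argument with $Y'$. This proves (2).

The group $Y_r\cap M$ is a direct product of $k$ Sylow $r$-normalizers of $T$. By (2), we have $[Y_r]=[Y_s]$ whenever $r$ and $s$ are adjacent in the graph of (F2). Hence all classes $[Y_r]$ coincide.

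Finally, let $U$ be any nilpotent supplement. By (F1), it centralizes an element $z\in M$ of some prime order $r$. Then $\langle z\rangle U$ is a nilpotent supplement, and (2) gives $[U]=[\langle z\rangle U]=[Y_r]$. □

## 3 Detecting Slim Groups

In this section, $H\ne1$ is a fixed slim group and $\pi$ is the set of prime divisors of $|H|$. For a vector $j=(j_p)_{p\in\pi}$ of nonnegative integers, let

$$H(j)=H\times\prod_{p\in\pi}\mathbb Z_p^{\,j_p}.$$

A group with quotient $H$ need not contain $H$, as the quaternion group and $H=\mathbb Z_2^2$ show. A sufficiently enlarged quotient does force a copy. To see this, we use a lemma of P. Hall (see Roseblade [17]).

**(F3)** There is a nondecreasing function $\rho$ such that every $p$-group of automorphisms of an abelian $p$-group with $r$ generators can be generated by $\rho(r)$ elements.

**Lemma 3.1.** *There is an increasing integer function $f$, depending on $H$, with $f(t)>t$ and the following property. For $p\in\pi$ and $t\ge0$, every $p$-group $P$ with a quotient $H_p\times\mathbb Z_p^{f(t)}$ has a subgroup $H_p\times\mathbb Z_p^{\,t}$. If $P$ is a permutation group, such a subgroup can be found in polynomial time.*

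*Proof.* Write $H_p=\mathbb Z_{p^a}\times\mathbb Z_p^{\,b}$ and put $r_p=p^a(b+t+1)$. Choose $f$ increasing, with $f(t)>r_p+\rho(r_p)$ for all $p\in\pi$.

We first construct an abelian normal subgroup $L$ of $P$ with $C_P(L)=L$. Start with $L=1$. If there is an element $y\in C_P(L)\setminus L$, replace it by the commutator $[y,g]$ as long as some generator $g$ of $P$ satisfies $[y,g]\notin L$. By nilpotency, this stops after at most $\log_2|P|$ steps. Then $\langle L,y\rangle$ is a larger abelian normal subgroup, and we continue with it.

Let $r$ be the least number of generators of the final group $L$. Since $P/L$ acts faithfully on $L$, (F3) shows that $P$ is generated by $r+\rho(r)$ elements. Its quotient needs at least $f(t)$ generators, so $r>r_p$.

The quotient is abelian of exponent $p^a$. Hence some generator of $P$ has a power $x$ of order $p^a$. Conjugation by $x$ is a linear map $\xi$ of the vector space $\{y\in L: y^p=1\}\cong\mathbb F_p^{\,r}$, and $(\xi-1)^{p^a}=\xi^{p^a}-1=0$. The fixed space of $\xi$ therefore has dimension at least $r/p^a\ge b+t+1$. It can be computed as the kernel of the homomorphism $y\mapsto(y^p,[y,x])$ on $L$.

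The fixed space meets $\langle x\rangle$ in dimension at most one. So it has a subspace of dimension $b+t$ that meets $\langle x\rangle$ trivially. This subspace and $x$ generate the required group. □

We now describe the algorithm. Let $s=|\pi|$, write $f^{(d)}$ for the $d$-th iterate of $f$, and define the constants

$$\kappa_s=f(0),\qquad \kappa_i=f^{(s\kappa_{i+1})}(\kappa_{i+1})\quad\text{for } i=s-1,\dots,0.$$

Since $f(t)>t$, we have $\kappa_i\ge(s+1)\kappa_{i+1}$.

Given $G\le\mathfrak S(n)$, enumerate all triples $(j,\Delta,N)$ in which $j$ has entries at most $\kappa_0$, the set $\Delta\subseteq[n]$ has at most $|H(j)|^2$ points, and $N\cong H(j)$ is a permutation group on $\Delta$. For each triple, perform the following steps.

1. Skip the triple unless every element of $N$ is the restriction of an element of $G$.
2. Let $X$ consist of the elements of $G$ that restrict to an element of $N$. Let $K$ be the pointwise stabilizer of $\Delta$ in $G$, so that $X/K\cong N$. Compute *one* nilpotent supplement $U$.
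3. Accept if every $p\in\pi$ satisfies $|U_p|=|N_p|$ or $j_p\ge f(0)$.

Reject if no triple is accepted.

Step 2 makes an arbitrary choice among possibly exponentially many supplements. The next lemma shows that an unlucky choice is possible only if $G$ contains a group that is larger at one of the primes. Let $J$ be the set of all $j$ such that $G$ has a subgroup isomorphic to $H(j)$. It is closed under decreasing entries.

**Lemma 3.2.** *Suppose that the algorithm rejects. Let $\sigma\subseteq\pi$ and $t\geq 0$. Let $j\in J$ have entries at most $\kappa_0$, with $j_q=f(t)$ for all $q\in\sigma$. Then there is a prime $p\in\pi\setminus\sigma$ such that $J$ contains the vector obtained from $j$ by lowering the entries on $\sigma$ to $t$ and increasing $j_p$ by one.*

*Proof.* Let $\hat N\le G$ be isomorphic to $H(j)$. For each non-identity element of $\hat N$, choose a point that it moves. Let $\Delta$ be the union of the $\hat N$-orbits of these points. Then $|\Delta|\le|H(j)|^2$, and $\hat N$ induces a group $N\cong\hat N$ on $\Delta$. So the triple $(j,\Delta,N)$ reaches Step 2. Let $X,K,U$ be as in that step. The group $\hat N$ is a nilpotent supplement with $\hat N\cap K=1$. Put $\tau=\pi\setminus\sigma$ and $B=\hat N_\tau$.

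Assume that every nilpotent supplement $V\ge B$ satisfies $V_\tau=B$. Consider the property of a nilpotent supplement $V$ that $V_\tau$ is conjugate to $B$. It is preserved by conjugation. By the assumption, it passes to larger nilpotent supplements. It also passes to smaller ones, since every nilpotent supplement $V'$ has $|V'_\tau|\ge|N_\tau|=|B|$. It holds for $\hat N$, and hence for $U$ by Theorem 2.3. Thus $|U_p|=|N_p|$ for $p\in\tau$, while $j_q=f(t)\ge f(0)$ for $q\in\sigma$. The algorithm accepts, a contradiction.

So there is a nilpotent supplement $V$ such that $V_\tau$ properly contains $B$. Then $V_p\cap K\ne1$ for some $p\in\tau$. This normal subgroup of $V_p$ contains an element $z$ of order $p$ that is central in $V$. Since $B\cap K=1$, we obtain $B\times\langle z\rangle\le V_\tau$.

For $q\in\sigma$, the group $V_q$ has the quotient $N_q$. It thus contains $H_q\times\mathbb Z_q^{\,t}$ by Lemma 3.1. As $V$ is nilpotent, these subgroups and $B\times\langle z\rangle$ generate their direct product, which is the required group. □

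**Proposition 3.3.** *For a fixed slim group $H$, the algorithm runs in polynomial time and accepts if and only if $G$ has a subgroup isomorphic to $H$. In that case, such a subgroup can be constructed in polynomial time.*

*Proof.* Since $|\Delta|$ is bounded by a constant, there are polynomially many triples. The group $X$ is generated by $K$ and the extensions found in Step 1, and $U$ is obtained from Lemma 2.2.

Suppose that a triple is accepted. Each $U_p$ with $p\in\pi$ maps onto $N_p$. If the two orders agree, this map is an isomorphism, and a copy of $H_p$ in $U_p$ is found by enumeration. If $j_p\ge f(0)$, it is found by Lemma 3.1 with $t=0$. The product of these copies is isomorphic to $H$.

Conversely, suppose that $0\in J$ and that the algorithm rejects. We show for $i=0,\dots,s$ that there is a set $\sigma\subseteq\pi$ of size $i$ such that $J$ contains the vector with entries $\kappa_i$ on $\sigma$ and $0$ elsewhere. For $i=0$, this is the assumption.

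Given this vector for some $i<s$, put $d=s\kappa_{i+1}$. Apply Lemma 3.2 $d$ times with the same set $\sigma$ and with

$$t=f^{(d-1)}(\kappa_{i+1}),\ \dots,\ f(\kappa_{i+1}),\ \kappa_{i+1}.$$

This is allowed, because all entries stay at most $\kappa_i\le\kappa_0$. The resulting vector equals $\kappa_{i+1}$ on $\sigma$. Its other entries sum to $d$, so one of them is at least $\kappa_{i+1}$. Adding that prime to $\sigma$ and decreasing entries gives the claim for $i+1$.

For $i=s$, we have $\sigma=\pi$ and all entries equal $f(0)$. Lemma 3.2 now yields a prime in $\pi\setminus\pi$, a contradiction. □

## 4 Complexity of Detecting Prescribed Groups

For the remaining groups, we let copies of $H$ encode colorings and use group extensions to remove the unwanted copies. A surjective homomorphism $\varphi\colon E\to S$ *splits over* $L\le S$ if there is a homomorphism $\eta\colon L\to E$ with $\varphi\eta=\mathrm{id}_L$.

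The following lemma is the known construction of an induced extension, see Gross and Kovács [9]. We include a proof of the form that we need.

**Lemma 4.1.** *Let $C\le S$, and let $\psi\colon\tilde C\to C$ be a surjective homomorphism with kernel $Z$. There is a surjective homomorphism $\varphi\colon E\to S$ with kernel isomorphic to $Z^{|S:C|}$ such that:*

*(i) there is a homomorphism $\theta\colon\varphi^{-1}(C)\to\tilde C$ with $\psi\theta=\varphi$ on $\varphi^{-1}(C)$;*

*(ii) if $L\le S$ and $\psi$ splits over $C\cap t^{-1}Lt$ for all $t\in S$, then $\varphi$ splits over $L$.*

*Proof.* Let $R\ni1$ be a set of representatives of the left cosets of $C$. The group $\tilde C$ acts freely on $Y=R\times\tilde C$ by right multiplication. The map $\lambda\colon Y\to S$ with $\lambda(t,c)=t\psi(c)$ is surjective. It satisfies $\lambda(yc)=\lambda(y)\psi(c)$ and matches the $\tilde C$-orbits with the cosets of $C$.

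Let $E$ consist of the permutations $g$ of $Y$ that commute with $\tilde C$ and for which there is an element $\varphi(g)\in S$ with $\lambda(gy)=\varphi(g)\lambda(y)$ for all $y$. Then $\varphi$ is a homomorphism. An element with $\varphi(g)=s$ is specified by choosing $g(t,1)\in\lambda^{-1}(st)$ arbitrarily for each $t\in R$. So $\varphi$ is surjective and has the stated kernel.

If $\varphi(g)\in C$, then $g$ preserves $\{1\}\times\tilde C$ and acts on it as the left multiplication by some $\theta(g)$. This proves (i).

For (ii), we define an action of $L$ separately over each $L$-orbit of cosets. Let $tC$ lie in the orbit, and let $L_t=L\cap tCt^{-1}$ be its stabilizer. Let $\eta$ split $\psi$ over $t^{-1}L_tt$. Choose representatives $a_i$ of the left cosets of $L_t$ in $L$, and points $y_i\in\lambda^{-1}(a_it)$. For $a\in L$, write $aa_i=a_{i'}a'$ with $a'\in L_t$, and set

$$a\cdot(y_ic)=y_{i'}\,\eta(t^{-1}a't)\,c\qquad(c\in\tilde C).$$

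This is an action because $\eta$ is a homomorphism. It commutes with $\tilde C$ and satisfies $\lambda(a\cdot y)=a\lambda(y)$. Hence it defines a splitting $L\to E$. □

**Proposition 4.2.** *Fix a group $H\ne1$. In addition, fix either (a) an integer $\ell$, or (b) a prime $p$, in which case $H$ is assumed to be abelian. From a graph $\Lambda$ one can construct in polynomial time a connected graph $\Gamma$ and generators of $G=\operatorname{Aut}(\Gamma)$, with orbits of bounded size, such that the following holds.*

*(i) If $\Lambda$ is 3-colorable, then $G$ has a subgroup isomorphic to $H$.*

*(ii) If $\Lambda$ is not 3-colorable, then in case (a) all elements of order at most $\ell$ lie in one abelian subgroup of $G$, and in case (b) $G$ has no subgroup $\mathbb Z_{p^2}\times\mathbb Z_{p^2}$.*

*In case (a), every prime divisor of $|G|$ divides $|H|$.*

*Proof.* We may assume that $\Lambda$ has vertex set $[k]$ with $k\ge2$. Let $D=H^3$, and let $\iota_1,\iota_2,\iota_3\colon H\to D$ be the embeddings of the three factors. Put $S=D\times D$ and

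$$L_{ij}=\{(\iota_i(h),\iota_j(h)):h\in H\}\le S\qquad(i,j\in[3]).$$

For vertices $u<v$, call $L_{ij}$ *allowed* unless $i=j$ and $u,v$ are adjacent. A *probe* is a group of prime order in case (a), and a group isomorphic to $\mathbb Z_p^2$ in case (b). A probe $C\le S$ is *forbidden* for $u<v$ if it is not conjugate to a subgroup of an allowed $L_{ij}$.

*Covers of forbidden probes.* For each forbidden $C$ we choose a surjection $\psi\colon\tilde C\to C$ that splits over $C\cap t^{-1}L_{ij}t$ for all $t\in S$ and all allowed $L_{ij}$.

In case (a), these intersections are trivial. We take $\tilde C$ cyclic, of order a power of $|C|$ that exceeds $\ell$.

In case (b), $S$ is abelian and the intersections have order at most $p$. We take a non-abelian group $\tilde C$ of order $p^3$, and $\psi$ has its center as kernel. For odd $p$, we use the group of exponent $p$, so that $\psi$ splits over every subgroup of order $p$.

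For $p=2$, we use the dihedral group. Then $\psi$ can be chosen to split over any two of the three subgroups of order two. This suffices. Indeed, suppose that two distinct involutions of $C$ lie in allowed groups $L_{ij}$ and $L_{i'j'}$. As $C$ is forbidden, $(i,j)\ne(i',j')$. Their product then has two non-trivial coordinates within one factor $D$, so it lies in none of the allowed groups.

*The group.* Lemma 4.1 gives a map $\varphi_C\colon E_C\to S$ for each $C$ that is forbidden for $u<v$. Define

$$E_{uv}=\Big\{(s,(g_C)_C)\in S\times\prod_C E_C \;:\; \varphi_C(g_C)=s\text{ for all }C\Big\}.$$

The projection $E_{uv}\to S$ is surjective and splits over every allowed $L_{ij}$. Its kernel is abelian, and of exponent dividing $p$ in case (b). Only two different groups $E_{uv}$ are needed, one for edges and one for non-edges. Neither depends on $\Lambda$.

Let $G$ consist of all tuples $((d_v)_v,(e_{uv})_{u<v})$ with $d_v\in D$ and $e_{uv}\in E_{uv}$ such that $e_{uv}$ projects to $(d_u,d_v)$. Proposition 1.3 turns this description into the graph $\Gamma$.

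The projection $\omega\colon G\to D^k$ is surjective. Its kernel $W$ is the direct product of the kernels of the maps $E_{uv}\to S$. So $G$ is generated by these kernels together with one preimage of each element of each factor $D$. The statement on prime divisors follows from the choice of the groups $\tilde C$.

*Proof of (i).* Let $\chi$ be a proper 3-coloring. Map $h\in H$ to the tuple with $d_v=\iota_{\chi(v)}(h)$, and obtain $e_{uv}$ from a splitting over the allowed group $L_{\chi(u)\chi(v)}$. This is an injective homomorphism.

*Proof of (ii).* In case (a), suppose that some element of order at most $\ell$ lies outside $W$. A power of it generates a group $F$ of order at most $\ell$ such that $\omega(F)$ is a probe.

In case (b), suppose that $G$ contains $\mathbb Z_{p^2}\times\mathbb Z_{p^2}$. Since $W$ has exponent dividing $p$, the image of this group under $\omega$ has the quotient $\mathbb Z_p^2$. Being abelian, the image also contains $\mathbb Z_p^2$. So there is an abelian $F\le G$ such that $\omega(F)$ is a probe.

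In both cases we derive a 3-coloring from $Q=\omega(F)$. Suppose that $Q$ projects injectively to the coordinates $u<v$, with image $C\le S$. If $C$ were forbidden, Lemma 4.1(i) would give a homomorphism $F\to\tilde C$ whose image maps onto $C$. No proper subgroup of our groups $\tilde C$ maps onto $C$, so this homomorphism would be surjective. This is impossible, because $|\tilde C|>\ell$ in case (a), and $\tilde C$ is non-abelian in case (b).

Hence $C$ is conjugate to a subgroup of an allowed $L_{ij}$. It follows that $Q$ projects injectively to each of the coordinates $u$ and $v$. The two images lie in the normal subgroups $\iota_i(H)$ and $\iota_j(H)$ of $D$.

The order of $Q$ is a prime or the square of a prime, so $Q$ projects injectively to at least one pair of coordinates. By the above, it projects injectively to a single coordinate $u$. It therefore does so to every pair containing $u$, and hence to every coordinate. Thus, for each $v$, the non-trivial image of $Q$ lies in a unique factor $\iota_{\chi(v)}(H)$, and $L_{\chi(u)\chi(v)}$ is allowed for all $u<v$. This means that $\chi$ is a proper 3-coloring. □

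We can now combine the two halves.

**Theorem 4.3.** *Let $H$ be a fixed finite group.*

*If $H$ is slim, then $H$ can be detected in permutation groups in deterministic polynomial time, and a copy can be constructed if one exists. For BPs and graphs, the same is possible with a graph isomorphism oracle.*

*If $H$ is not slim, then detecting $H$ is $\mathcal{NP}$-complete in permutation groups, in graphs, and in BPs. This holds even for stable set programs whose symmetry group is given by generators and has orbits of size bounded in terms of $H$.*

*Proof.* The first part is trivial for $H=1$ and otherwise follows from Proposition 3.3. For BPs and graphs, the oracle supplies the generators.

For the second part, an embedding of $H$ is a list of $|H|$ permutations, which can be verified in polynomial time. So the problems lie in $\mathcal{NP}$. We reduce from 3-colorability by Proposition 4.2. If $H$ is non-abelian, we use case (a) with $\ell=|H|$. Otherwise $H$ contains $\mathbb Z_{p^2}\times\mathbb Z_{p^2}$ for some prime $p$, and we use case (b). Either way, $\operatorname{Aut}(\Gamma)$ contains a copy of $H$ if and only if $\Lambda$ is 3-colorable. □

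By the algorithm of Babai [3], each fixed slim group can thus be detected in a BP in quasipolynomial time, without an oracle.

Next we turn to the problem of Dutta and Kurur. The easy half of the following result extends their criterion for solvable groups [7].

**Corollary 4.4.** *Let $H$ be a fixed group with commutator subgroup $H'$. Consider the question whether there is a non-trivial homomorphism from $H$ to the automorphism group $G$ of a given graph. If $H$ has a simple quotient of order coprime to $|H/H'|$, the question is $\mathcal{NP}$-complete, even if generators of $G$ are given. Otherwise, it can be answered in polynomial time from generators of $G$.*

*Proof.* Let $T$ be such a quotient, and apply case (a) of Proposition 4.2 to $T$ with $\ell=|H|$. If $\Lambda$ is 3-colorable, then $H$ maps onto a copy of $T$ in $G$. If it is not, every image of $H$ in $G$ is abelian. The order of the image divides $|H/H'|$, while all its prime divisors divide $|T|$. So the image is trivial. Membership in $\mathcal{NP}$ is shown as before.

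Now let $H$ have no such quotient. If a prime $p$ divides both $|G|$ and $|H/H'|$, then $H$ maps onto a subgroup of order $p$. If the two orders are coprime, there is no non-trivial image, since it would have a simple quotient of the excluded kind. So it suffices to compute $|G|$. □

In particular, the question is $\mathcal{NP}$-complete for every non-abelian simple group.

In an orbitopal symmetry, each variable carries one index from $[q]$. Models that describe a graph on $[q]$ also have variables with two indices. We close by showing that such an index set is hard to detect, even approximately. The construction is an extension of $\mathfrak S(q)$ induced from the stabilizer of a pair. Guralnick and Liebeck [10] used extensions of this kind to obtain non-split groups of small degree.

**Corollary 4.5.** *For every fixed $q\ge3$, it is $\mathcal{NP}$-hard to distinguish the following two cases, given a BP and generators of its symmetry group.*

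*(i) The variables can be partitioned into families of the forms $(x_i)$, $(x_{\{i,j\}})$, and $(x_{(i,j)})$, with distinct indices $i,j$ ranging over $[q]$, such that every permutation of $[q]$ induces a symmetry.*

*(ii) The symmetry group has no subgroup isomorphic to $\mathfrak S(3)$.*

*For every fixed $\varepsilon>0$, the same holds if $q$ is part of the input and $q\ge n^{1/2-\varepsilon}$, where $n$ is the number of variables.*

*Proof.* Construct $\Gamma$ as in case (a) of Proposition 4.2, with $H=\mathbb Z_2$ and $\ell=2$. Then $G=\operatorname{Aut}(\Gamma)$ is a 2-group. The copy of $D=\mathbb Z_2^3$ that belongs to vertex 1 of $\Lambda$ is a set of vertices of $\Gamma$. Call these vertices *even* or *odd* according to their coordinate sum. An element of $G$ either preserves or exchanges the two classes, and elements of both kinds exist. By the proof of Proposition 4.2, an involution that exchanges them exists if and only if $\Lambda$ is 3-colorable.

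Take $q$ new vertices, called *hubs*, and a copy $\Gamma_{\{i,j\}}$ of $\Gamma$ for all $i<j$ in $[q]$. Join hub $i$ to the even and hub $j$ to the odd vertices of this copy. Form the stable set program, and double the objective coefficients of the hubs. Since $\Gamma$ is connected, every symmetry permutes the hubs and permutes the copies accordingly.

Let $g\in G$ exchange the two classes. A permutation $\alpha$ of the hubs extends to a symmetry as follows. For $i<j$, map $\Gamma_{\{i,j\}}$ to $\Gamma_{\{\alpha(i),\alpha(j)\}}$ by the identity if $\alpha(i)<\alpha(j)$, and by $g$ otherwise. The extensions of the transpositions and the class-preserving automorphisms of the single copies generate the symmetry group. So generators can be computed in polynomial time.

If $\Lambda$ is 3-colorable, choose $g$ to be an involution. Then the extensions form an action of $\mathfrak S(q)$. The hubs give a family $(x_i)$, each fixed point of $g$ gives a family $(x_{\{i,j\}})$, and each 2-cycle of $g$ gives a family $(x_{(i,j)})$. Thus (i) holds.

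Suppose that $\Lambda$ is not 3-colorable. A symmetry of order two that exchanges hubs $i$ and $j$ would induce an involution of $\Gamma_{\{i,j\}}$ that exchanges the classes. So all involutions fix all hubs, and hence they lie in a direct power of the 2-group $G$. Since $\mathfrak S(3)$ is generated by involutions, (ii) holds.

For the last statement, let $\Gamma$ have $\nu$ vertices and take $q=\nu^{\lceil1/\varepsilon\rceil}$. Then $n\le q^2\nu\le q^{2+\varepsilon}$, which gives $q\ge n^{1/2-\varepsilon}$. □
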